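\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\bigskip}
\newcommand{\score}[1]{\ensuremath{{\rm score}(#1)}}
\newcommand{\prob}[3]{\begin{description}
  \item[Name:] #1
  \item[Given:] #2
  \item[Question:] #3
\end{description}}

\begin{document}
\sloppy

\title{A Direct Hardness Proof for Three-Candidate\\ Weighted Borda and Copeland Manipulation with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons and Hemaspaandra showed that coalitional weighted manipulation of
three-candidate elections with ties is NP-complete for Borda (with single-peaked
top orders and the max, round-down, or average extension) and for
Copeland$^\alpha$ (with top, bottom, or weak orders and rational
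$\alpha\in[0,1)$, or $\alpha=0$ if the winner must be unique). The Copeland
result settled a conjecture of Narodytska and Walsh. The earlier proofs for
Copeland and for the average extension first establish the hardness of a
specially designed variant of Partition. We show that this step can be dropped.
All of these results follow by a direct reduction from exact cover that uses
Karp's classical encoding and has one manipulator for each set.
\end{abstract}

\section{Introduction}

A group of agents that decides by voting must expect that some of its members
will misreport their preferences. By the Gibbard--Satterthwaite
theorem~\cite{gib,sat}, no reasonable election system for three or more
candidates removes the incentive to do so. Bartholdi et al.~\cite{btt} suggested
that a useful misreport might still be hard to compute, and Conitzer et
al.~\cite{csl} showed that for coalitions of weighted voters this can happen with
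just three candidates.

Such results are typically proved by reduction from Partition. The manipulators
rank their preferred candidate $p$ first, and must balance two rivals $a$ and $b$
by choosing between $p>a>b$ and $p>b>a$. This argument can fail when ties are
allowed, since a manipulator who votes $p>a\sim b$ joins neither side.

Narodytska and Walsh~\cite{nw} overcame this obstacle for Borda with averaged
scores and conjectured that three-candidate Copeland is hard as well. Fitzsimmons
and Hemaspaandra~\cite{fh} proved the conjecture, as did Menon and
Larson~\cite{ml1} independently. Fitzsimmons and Hemaspaandra also showed that
ties make single-peaked Borda manipulation hard, although it is easy without
them. Both papers treat the three votes above as the coefficients $+1$, $-1$, and
$0$. They then need a separate gadget reduction to show that the resulting signed
version of Partition is hard.

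We give a simpler proof of these two central results of~\cite{fh}. Measured by
how much they help $b$, the three votes are worth $0$, $2$, and $1$. Nonnegative
amounts cannot cancel, and so Karp's encoding of exact cover as a subset
sum~\cite{karp} works with no change other than a larger base. No auxiliary
problem or gadget is needed. For Copeland with top orders, for example, the
manipulators who vote $p>a\sim b$ are precisely the sets of an exact cover. The
$0,1,2$ count goes back to the Borda proof of Narodytska and Walsh, and our
nonmanipulators cast the same votes as those in~\cite{fh}. The only result that
our proofs assume is the NP-completeness of Exact Cover by 3-Sets.

Section~\ref{sec:prelim} contains the definitions and the encoding.
Section~\ref{sec:up} proves the Borda result (Theorems~3--5 of~\cite{fh}, in the
numbering of the arXiv version). Section~\ref{sec:same} proves the Copeland
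result (Theorem~14), together with its versions for unique winners and irrational
voters (Theorems~15 and~20). We do not revisit the other results of~\cite{fh},
such as those on bribery and control. Section~\ref{sec:related} compares our
proof with the earlier ones, and Section~\ref{sec:open} concludes.

\section{Preliminaries}\label{sec:prelim}

Our elections have three candidates. Each voter casts a vote and has a positive
integer weight, written in binary, which is the number of times that the vote
counts. A \emph{weak order} is a ranking of the candidates in which ties, written
$\sim$, may occur. It is a \emph{top order} if ties occur only in last place, a
\emph{bottom order} if they occur only in first place, and a \emph{total order}
if there are none. An \emph{irrational} vote states a preference for each pair of
candidates and need not be transitive. Such votes are considered both with and
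without ties.

In both of our election systems the winners are the candidates of maximum score.
Under \emph{Borda}, a vote $u>v>z$ gives $2$, $1$, and $0$ points to $u$, $v$,
and $z$, and a vote $u\sim v\sim z$ gives all three the same amount. A vote
$u>v\sim z$ is scored by one of the following extensions~\cite{fh}. We write
$\lambda$ for the lead that this vote gives $u$ over each of the others.

\begin{center}
\begin{tabular}{l|ccc|c}
Extension & $u$ & $v$ & $z$ & $\lambda$\\ \hline
Max & 2 & 1 & 1 & 1\\
Round down & 1 & 0 & 0 & 1\\
Average & 2 & $1/2$ & $1/2$ & $3/2$
\end{tabular}
\end{center}

Under \emph{Copeland}$^\alpha$, each pair of candidates holds a contest.
Candidate $u$ beats $v$ if the voters with $u>v$ outweigh those with $v>u$, and
the contest is tied if the two weights are equal. A candidate earns $1$ point for
a win, $\alpha$ for a tie, and $0$ for a loss.

Given an ordering of the three candidates, called the \emph{axis}, a top order is
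\emph{single-peaked} if it does not rank the middle candidate strictly below both
of the others. This is the model of Lackner~\cite{lac} that is used in~\cite{fh}.

\subsection{Election Problems}

Fix an election system $\mathcal E$ and a type of vote. Constructive coalitional
weighted manipulation~\cite{csl} is the following problem.

\prob{$\mathcal E$-CWCM}
{The candidates, a preferred candidate $p$, the weights and votes of the
nonmanipulators, and the weights of the manipulators.}
{Can the manipulators choose votes that make $p$ a winner under $\mathcal E$?}

All votes must be of the fixed type. In the single-peaked case the axis is part
of the input and constrains the manipulators too. This is the \emph{nonunique
winner} model, our default. In the \emph{unique winner} model, $p$ must be the
only winner. Every version that we consider is in NP, since we can guess the
manipulators' votes and compute the scores.

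\subsection{Computational Complexity}

We reduce from the following NP-complete problem~\cite{karp,gj}.

\prob{Exact Cover by 3-Sets}
{A set $B=\{1,\ldots,3k\}$ with $k\ge1$, and 3-element subsets $S_1,\ldots,S_n$
of $B$.}
{Is there an exact cover, i.e., a selection of these subsets that partitions $B$?}

We may assume that every element lies in some set and that some element lies in
two, since otherwise the answer is immediate. Following Karp~\cite{karp}, we read
sets as numbers:
\[
 w_j=\sum_{i\in S_j}(3n)^i \quad (1\le j\le n), \qquad\qquad T=\sum_{i\in B}(3n)^i .
\]
These are positive multiples of $3$ that can be computed in polynomial time, and
our assumption gives $T<\sum_j w_j$.

\begin{lemma}\label{lem:cover}
Let $d\in\{1,2\}$. An exact cover exists if and only if $\sum_j x_jw_j=T$ for
some $x_1,\ldots,x_n\in\{0,\ldots,d\}$.
\end{lemma}
\begin{proofs}
The coefficient of $(3n)^i$ in $\sum_j x_jw_j$ is $\sum_{j:\,i\in S_j}x_j$, which
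lies between $0$ and $2n$. By uniqueness of base-$3n$ notation, the sum equals
$T$ if and only if this coefficient is $1$ for every $i\in B$. That holds exactly
when no $x_j$ is $2$ and the sets with $x_j=1$ partition $B$.
\end{proofs}

\section{Results}

Both reductions have candidates $a$, $b$, and $p$, and use the following
manipulators. Each proof specifies a value $d\in\{1,2\}$. For each set $S_j$
there is one manipulator, of weight $dw_j$. Their total weight is
$M=d\sum_j w_j>T$. We call the following votes of manipulator $j$
\emph{standard}, and record them by a number $x_j$.
\begin{itemize}
  \item The vote $p>a>b$, with $x_j=0$.
  \item The vote $p>b>a$, with $x_j=d$.
  \item Only when $d=2$, the vote $p>a\sim b$, with $x_j=1$.
\end{itemize}
Let $X=\sum_j x_jw_j$. So $X$ is the weight of the manipulators with $b>a$ plus
half the weight of those with $a\sim b$. By Lemma~\ref{lem:cover}, standard votes
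can achieve $X=T$ if and only if an exact cover exists.

\subsection{Complexity Goes Up: Borda}\label{sec:up}

With three candidates and single-peaked total orders, Borda CWCM can be solved in
polynomial time~\cite{fhhr}. Top orders make it hard.

\begin{theorem}[\cite{fh}]\label{thm:borda}
Under each of the max, round-down, and average extensions, Borda CWCM with three
candidates and single-peaked top orders is NP-complete.
\end{theorem}
\begin{proofs}
Take $d=2$ for average and $d=1$ for the other two extensions. The axis is
$a,p,b$, so the standard votes are single-peaked. There are two nonmanipulators.
\begin{itemize}
  \item The first votes $a>p\sim b$ and has weight $(M+T)/\lambda$.
  \item The second votes $b>p\sim a$ and has weight $(2M-T)/\lambda$.
\end{itemize}
These weights are positive integers, since $T<M$ and both are multiples of $3$.
The nonmanipulators put $a$ ahead of $p$ by $M+T$ and $b$ ahead of $p$ by $2M-T$,
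for a combined lead of $3M$.

Per unit of weight, the votes $p>a>b$ and $p>b>a$ reduce the combined lead
by~$3$. The vote $p>a\sim b$ reduces it by $2\lambda$, which is $3$ for average
and $2$ otherwise. No other top order reduces it at all. Since the manipulators
have total weight $M$, they can make $p$ a winner only if all of their votes are
standard.

Standard votes give $2M$ points to $p$, $X$ points to $b$, and $M-X$ points
to~$a$. The final scores then satisfy
\[
 \score{a}-\score{p}=T-X \qquad\text{and}\qquad \score{b}-\score{p}=X-T .
\]
So $p$ wins if and only if $X=T$, and Lemma~\ref{lem:cover} completes the proof.
\end{proofs}

\subsection{Complexity Stays the Same: Copeland}\label{sec:same}

For total orders, the hardness of three-candidate Copeland$^\alpha$ CWCM is due
to Faliszewski et al.~\cite{fhs}. The next theorem says that it survives ties.
Part~1 for top orders and $\alpha=1/2$ is the conjecture of Narodytska and Walsh.

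\begin{theorem}[\cite{fh}]\label{thm:copeland}
Let the votes be top orders, bottom orders, weak orders, or irrational votes with
or without ties. Then Copeland$^\alpha$ CWCM with three candidates is NP-complete
\begin{enumerate}
  \item for every rational $\alpha\in[0,1)$ in the nonunique winner model, and
  \item for $\alpha=0$ in the unique winner model.
\end{enumerate}
\end{theorem}
\begin{proofs}
Take $d=2$ if the vote $p>a\sim b$ is allowed. Otherwise, i.e., for bottom orders
and for irrational votes without ties, take $d=1$.\footnote{The manipulation given
in the arXiv version of~\cite{fh} uses the vote $p>a\sim b$, which is not a bottom
order. Taking $d=1$ supplies that case.}

For part~1 there are two nonmanipulators.
\begin{itemize}
  \item The first votes $a>b>p$ and has weight $T$.
  \item The second votes $b>a>p$ and has weight $M-T$.
\end{itemize}
They hold half of the total weight $2M$, so $p$ beats nobody and
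$\score{p}\le2\alpha<1+\alpha$. If the contest between $a$ and $b$ has a winner,
that candidate scores at least $1+\alpha$. If it is tied, a candidate who beats
$p$ scores $1+\alpha$. If all three contests are tied, everyone wins. Hence $p$
wins if and only if all three contests are tied.

The two contests involving $p$ are tied exactly when every manipulator has $p>a$
and $p>b$, i.e., when every manipulator's vote is standard. In the third contest,
split the weight of each indifferent voter evenly between $a$ and $b$, which does
not affect the outcome. Then $b$ receives $M-T+X$ of the total $2M$, so the
contest is tied exactly when $X=T$. Part~1 follows by Lemma~\ref{lem:cover}.

For part~2, change the first nonmanipulator's vote to $a>p>b$. With standard
votes and $X=T$, candidate $p$ beats $b$ and the other two contests are tied, so
$p$ is the only winner. Conversely, suppose that $p$ is the only winner. Since
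$p$ cannot beat $a$, we have $\score{p}\le1$, and so neither $a$ nor $b$ wins a
contest. In particular every manipulator has $p>a$, which for $d=1$ rules out
$a\sim b$. So for either value of $d$, the weight that $b$ receives against $a$
from manipulator $j$ is $x_jw_j$ for some $x_j\in\{0,\ldots,d\}$. The tie between
$a$ and $b$ gives $\sum_j x_jw_j=T$ as before, and Lemma~\ref{lem:cover} yields
an exact cover.
\end{proofs}

\section{Related Work}\label{sec:related}

The closest work is that of Fitzsimmons and Hemaspaandra~\cite{fh}, from which we
take the two theorems and the votes of the nonmanipulators. For max and round
down they reduce from Partition. For average and for Copeland they introduce
Partition$'$, which asks for two disjoint subsets whose sums differ by a given
amount. To prove it hard, they replace each number of a Partition instance by two
numbers carrying extra base-4 digits, and show from these digits that exactly one
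number of each pair is added and neither is subtracted. Menon and
Larson~\cite{ml1} obtain the top-order case of Theorem~\ref{thm:copeland}(1)
through a similar problem, Fixed-Difference Subset Sum, again with a pair of
numbers for each Partition item. They also use that problem for other scoring
rules and for single-peaked electorates~\cite{ml1,ml2}.

Karp~\cite{karp} proved Partition hard by reducing exact cover to subset sum and
subset sum to Partition. Traced back in this way, the earlier route is
\[
 \text{exact cover}\;\to\;\text{subset sum}\;\to\;\text{Partition}\;\to\;
 \text{signed variant}\;\to\;\text{CWCM}.
\]
Lemma~\ref{lem:cover} is the first of these steps with a larger base, and we
claim no novelty for the encoding. Our contribution is the observation that its
numbers can serve directly as manipulator weights. This removes the second and
third steps, and it lets one argument handle all three Borda extensions.

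Narodytska and Walsh~\cite[Proposition~5]{nw} prove hardness for Borda with the
average extension, without single-peakedness. They use subset sum with every
number given twice, which amounts to our coefficients $0,1,2$, and they too use
a target digit $1$ to keep a number from being taken twice. Their reduction
starts from 3SAT and needs variable digits, clause digits, and slack numbers,
whereas exact cover needs one kind of digit and no slack. The step in
Theorem~\ref{thm:borda} of adding the leads of the two rivals also appears in
their proof.

\section{Conclusions and Future Work}\label{sec:open}

For the three-candidate Borda and Copeland problems studied here, ties call for
no new number problem. They only widen the coefficients in Karp's encoding from
$\{0,1\}$ to $\{0,1,2\}$, and a target whose nonzero digits are all $1$ cannot
use the extra value. The proof of Lemma~\ref{lem:cover} works for any positive
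integer $d$ if the base exceeds $dn$. It may therefore also be useful with more
candidates, or with ballots that let a voter divide support more finely.

\end{document}
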